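# THE TWO-FUNCTION MINIMAX PRINCIPLE WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's minimax principle for two functions $f\le g$ is extended to arbitrary convex sets $X$ and $Y$, the optimal point being replaced by a decreasing sequence of connected sets. When $f$ is continuous on products of polytopes and a countability condition holds on $Y$, the best lower bound for $\operatorname{Sup}\operatorname{Inf} g$ is found exactly: it is the minimax value of $f$ with polygonal rays in place of points. It is also shown that a convex set in a Hausdorff topological vector space on which Liu's inequality, or Ky Fan's, always holds must be compact. Applications to coercivity conditions, approximate equilibria and fixed points are given.

**1.** Our aim is to determine what becomes of the two-function minimax principle when compactness is dropped.

Let $X$ and $Y$ be nonempty convex subsets of real vector spaces. A *polytope* is the convex hull of a nonempty finite set, with its euclidean topology. Let $f$ be a real-valued function on $X\times Y$ such that

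(1) $x\to f(x,y)$ is lower semicontinuous on polytopes of $X$ for each $y$;

(2) $y\to f(x,y)$ is quasi-concave for each $x$.

We call $g:X\times Y\to(-\infty,+\infty]$ a *majorant* of $f$ if

(3) $f\le g$;

(4) $x\to g(x,y)$ is quasi-convex for each $y$;

(5) $y\to g(x,y)$ is upper semicontinuous on polytopes of $Y$ for each $x$.

Building on Fan [8], Liu [14] proved that
$$\operatorname{Inf}_{x\in X}\operatorname{Sup}_{y\in Y}f(x,y)\le \operatorname{Sup}_{y\in Y}\operatorname{Inf}_{x\in X}g(x,y) \tag{L}$$
for every real-valued majorant, provided that $X$ is compact in a Hausdorff topological vector space and each $x\to f(x,y)$ is lower semicontinuous on $X$. The case $f=g$ is Sion's theorem [17]. We abbreviate the two sides of (L) to $\operatorname{Inf}\operatorname{Sup}f$ and $\operatorname{Sup}\operatorname{Inf}g$.

Unless another topology is specified, a subset of a convex set is called open if it meets every polytope in a relatively open set. A set connected in this topology is connected in every vector topology. A *ray* in $X$ is a mapping $\gamma:[0,\infty)\to X$ which is affine on each closed interval of some subdivision $0=t_0<t_1<\cdots\to\infty$. It may cross itself or be constant. Its cluster points are those for $t\to\infty$.

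THEOREM 1. *Let $f$ satisfy* (1) *and* (2), *let $g$ be a majorant of $f$, and let $\mu>\operatorname{Sup}\operatorname{Inf}g$ be real. Then for any polytopes $H_1\subset H_2\subset\cdots$ in $Y$ there are nonempty connected sets $\Gamma_1\supset\Gamma_2\supset\cdots$ in $X$ such that $f\le\mu$ on $\Gamma_n\times H_n$ for all $n$. If $f$ is continuous on products of polytopes, there is a ray $\gamma$ in $X$ such that $f(\gamma(t),y)\le\mu$ whenever $t\ge n$ and $y\in H_n$.*

No convexity of $f$ in $x$ is assumed, so the connectedness comes from the existence of $g$ alone. The next theorem, our main result, shows that under its hypotheses nothing more can be deduced from the existence of $g$. For $f$ continuous on products of polytopes, put
$$R(f)=\operatorname{Inf}_{\gamma}\ \operatorname{Sup}_{H}\ \limsup_{t\to\infty}\ \operatorname{Max}_{y\in H}f(\gamma(t),y),$$
where $\gamma$ runs over the rays in $X$ and $H$ over the polytopes in $Y$.

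THEOREM 2. *Let $f$ be continuous on products of polytopes and satisfy* (2). *Suppose that either*

(i) *$Y$ is the convex hull of a countable set; or*

(ii) *$Y$ is a separable subset of a metric linear space, and the functions $y\to f(x,y)$, $x\in X$, are equicontinuous on $Y$.*

*Then, with $g$ running over all majorants of $f$,*
$$\operatorname{Inf}_{g}\ \operatorname{Sup}_{y\in Y}\operatorname{Inf}_{x\in X}g(x,y)=R(f).$$
*If $f$ is bounded above, bounded majorants suffice.*

Constant rays give $R(f)\le\operatorname{Inf}\operatorname{Sup}f$. Thus, under these hypotheses, (L) *holds for all majorants if and only if no ray does better than the constant ones*. If (L) is required for all $f$ as well, then compactness cannot be weakened at all.

THEOREM 3. *For a nonempty convex subset $X$ of a real Hausdorff topological vector space, the following are equivalent:*

(a) *$X$ is compact.*

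(b) (L) *holds for every $Y$, every $f$ which satisfies* (2) *and is lower semicontinuous on $X$ in $x$, and every real-valued majorant $g$.*

(c) *Ky Fan's inequality $\operatorname{Inf}_x\operatorname{Sup}_y\varphi(x,y)\le\operatorname{Sup}_x\varphi(x,x)$ holds for every real-valued $\varphi$ on $X\times X$ which is lower semicontinuous in $x$ and quasi-concave in $y$.*

(d) *Statement* (b) *holds when $f=g$, and every ray in $X$ has a cluster point in $X$.*

Neither Sion's theorem nor Tychonoff's has such a converse. The first holds on the closed unit ball of Hilbert space with the norm topology, by weak compactness. For the second, Dobrowolski and Marciszewski [5] found a noncompact convex set with the fixed point property.

The usual noncompact forms of these principles give sufficient conditions, in which some level set or the range of some correspondence is relatively compact; see [1], [3], [10], [16]. Connectedness appears in two-function theorems such as [12], but as a hypothesis. An exact criterion of a different kind, for a single win-lose matrix and all its submatrices, is given in [11]. With no compactness assumption, Remark (2) of [14] yields the lower bound
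$$\operatorname{Sup}_H\operatorname{Inf}_{x\in X}\operatorname{Sup}_{y\in H}f(x,y)$$
for $\operatorname{Sup}\operatorname{Inf}g$. This bound is not sharp. If $X=Y=[0,\infty)$, $0\le c\le1$ and $f(x,y)=\min\{1,\,c\sin^2x+(y-x)^+\}$, it equals $0$, while $R(f)=c$ and $\operatorname{Inf}\operatorname{Sup}f=1$.

Rays were introduced as an obstruction to fixed points by Klee [13], and were studied further in [5] and, for polyhedra, by Okhezin [15]. Our method is related to the continuation theorems of Browder [4] and Eaves [6]. The device of treating the parameter as one more coordinate in Brouwer's theorem is taken from Solan and Solan [18].

**2.** We begin with a theorem on sets with convex sections.

THEOREM 4. *Let $Y$ be the union of polytopes $H_1\subset H_2\subset\cdots$. For each $z\in Y$ let $D(z)$ be a convex, possibly empty, subset of $Y$ with $z\notin D(z)$. Suppose that $\{z:y\in D(z)\}$ is open for each $y\in Y$. Then there are nonempty connected sets $C_1\supset C_2\supset\cdots$ in $Y$ such that $D(z)\cap H_n=\emptyset$ for all $z\in C_n$.*

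Proof. Write $[t]$ for the integer part of $t$, and let
$$\Sigma=\{(t,z)\in[1,\infty)\times Y:\ z\in H_{[t]},\ D(z)\cap H_n=\emptyset\text{ for all }n<t\}.$$
For a positive integer $m$, the set $\Sigma_m=\Sigma\cap\{t\le m\}$ lies in $Q=[1,m]\times H_m$. Its complement in $Q$ is the union of the relatively open sets
$$U_{n,y}=\{(t,z)\in Q:\ t>n,\ y\in D(z)\}\qquad(n\ge1,\ y\in H_n),$$
$$V_n=\{(t,z)\in Q:\ t<n+1,\ z\notin H_n\}\qquad(n\ge1).$$
Hence $\Sigma_m$ is compact. It follows that $\Sigma$ is a locally compact Hausdorff space, and that a closed subset of $\Sigma$ is compact exactly when $t$ is bounded on it. Note that $\Sigma_1=\{1\}\times H_1$.

We claim that no compact open subset $O$ of $\Sigma$ contains $\Sigma_1$. Otherwise choose $m$ with $t<m$ on $O$. The compact sets $O$ and $\Sigma_m\setminus O$ are disjoint, so there is a continuous $\theta:Q\to[1,m]$ equal to $m$ on the first and to $1$ on the second. Since $t<m$ on $O$ and $t>1$ on $\Sigma_m\setminus O$, the compact set $\{(t,z)\in Q:\theta(t,z)=t\}$ misses $\Sigma$. It is therefore covered by finitely many nonempty sets $W_1,\dots,W_k$ of the two kinds above.

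If $W_i=U_{n,y}$, put $y_i=y$. Here $n<m$, so $y_i\in H_m$. If $W_i=V_n$, let $y_i$ be any point of $H_1$. Choose continuous functions $\varphi_i:Q\to[0,1/k]$ which are positive exactly on $W_i$. By Brouwer's theorem the mapping
$$(t,z)\to\Big(\theta(t,z),\ z+\sum_{i=1}^k\varphi_i(t,z)(y_i-z)\Big)$$
of $Q$ into itself has a fixed point $(t,z)$. Since $\theta(t,z)=t$, the set $I=\{i:(t,z)\in W_i\}$ is nonempty, and $z$ is a convex combination of the $y_i$, $i\in I$.

If all $W_i$, $i\in I$, are of the first kind, these $y_i$ belong to $D(z)$. Then $z\in D(z)$, which is false. So one of them is a set $V_n$, whence $t<n+1$ and $z\notin H_n$. Every $U_{n',y}$ containing $(t,z)$ has $n'<t$, and so $n'\le n$. Thus $y_i\in H_n$ for all $i\in I$, and $z\in H_n$. This contradiction proves the claim.

We now use the standard fact that each compact component of a locally compact Hausdorff space lies in a compact open set. If all components of such a space are compact, then every compact subset lies in a compact open set. By the claim, $\Sigma$ has a noncompact component $\Lambda_0$.

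Suppose that $\Lambda_{n-1}\subset\Sigma$ is closed, connected and noncompact, and let $L=\Lambda_{n-1}\cap\{t\ge n+1\}$. Assume that all components of $L$ are compact. Then $L\cap\{t=n+1\}$ lies in a compact, relatively open subset $O$ of $L$. The set $L\setminus O$ is closed and nonempty, and its complement in $\Lambda_{n-1}$ is the compact set $(\Lambda_{n-1}\cap\Sigma_{n+1})\cup O$. By connectedness this complement is empty. Then $L=\Lambda_{n-1}$ is connected and noncompact, contrary to the assumption.

Hence $L$ has a noncompact component $\Lambda_n$, and the construction continues. Since $t>n$ on $\Lambda_n$, the projections $C_n$ of the sets $\Lambda_n$ into $Y$ have the required properties. q. e. d.

The next lemma passes from connected sets to rays.

LEMMA 1. *In a convex set, let $\{C_n\}$ be a decreasing sequence of nonempty connected sets and $\{O_n\}$ a decreasing sequence of open sets, with $C_n\subset O_n$. Then there is a ray $\gamma$ with $\gamma(t)\in O_n$ for $t\ge n$.*

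Proof. Call two points of $O_n$ equivalent if a polygonal line joins them in $O_n$. The classes are open, because polytopes are locally convex. So $C_n$ lies in a single class. Choose $p_n\in C_n$, and let $\gamma$ run from $p_n$ to $p_{n+1}$ along a polygonal line in $O_n$ for $n\le t\le n+1$. Put $\gamma=p_1$ on $[0,1]$. q. e. d.

**3.** We turn to Theorems 1 and 2.

Proof of Theorem 1. Choose $\lambda$ with $\operatorname{Sup}\operatorname{Inf}g<\lambda<\mu$, and let $Y_0=\bigcup H_n$. As the direct limit of an increasing sequence of compact metric spaces, $Y_0$ is normal and $\sigma$-compact, hence paracompact. By (5), the sets $\{y\in Y_0:g(x,y)<\lambda\}$, $x\in X$, form an open covering of $Y_0$. As in [8] and [14], take a locally finite partition of unity $\{\xi_i\}$ and points $x_i\in X$ such that $\xi_i(y)>0$ implies $g(x_i,y)<\lambda$. Put
$$S(y)=\sum_i\xi_i(y)\,x_i,\qquad y\in Y_0 .$$
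The mapping $S$ carries each $H_n$ continuously into a polytope, so it is continuous. By (3) and (4),
$$f(S(y),y)<\lambda\qquad\text{for all }y\in Y_0. \tag{6}$$

By (1), (2) and (6), the sets $D(z)=\{y\in Y_0:f(S(z),y)>\lambda\}$ satisfy the hypotheses of Theorem 4. The resulting sets $\Gamma_n=S(C_n)$ are nonempty, connected and decreasing, and $f\le\lambda$ on $\Gamma_n\times H_n$.

If $f$ is continuous on products of polytopes, then $O_n=\{x:\operatorname{Max}_{y\in H_n}f(x,y)<\mu\}$ is open and contains $\Gamma_n$. Lemma 1 gives the ray. q. e. d.

For Theorem 2 we must also build a majorant out of a ray. We first record a simple fact. If $W_1\subset W_2\subset\cdots$ is an open covering of a paracompact Hausdorff space $W$, there is a continuous $\tau:W\to[1,\infty)$ such that
$$\text{each }w\in W\text{ belongs to }W_n\text{ for some }n\le\tau(w). \tag{7}$$
Indeed, take $\tau=\sum n\varphi_n$ for a locally finite partition of unity $\{\varphi_n\}$ subordinate to $\{W_n\}$.

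LEMMA 2. *Let $\gamma$ be a ray in $X$, $W$ a topological space, and $\tau:W\to[0,\infty)$ a continuous function. For each $w\in W$ let $G(w)$ be an open subset of $X$ containing $\gamma(\tau(w))$. Suppose that $\{w:P\subset G(w)\}$ is open for every polytope $P\subset X$. Then there are nonempty convex sets $A(w)\subset G(w)$ such that $\{w:x\in A(w)\}$ is open for every $x\in X$.*

Proof. Let $K(w,r)$ be the convex hull of $\{\gamma(s):s\ge0,\ |s-\tau(w)|\le r\}$. This is a polytope, and it shrinks to $\gamma(\tau(w))$ as $r\to0$. Hence
$$\delta(w)=\operatorname{Sup}\{r\in(0,1]:K(w,r)\subset G(w)\}$$
is positive. If $0<r<r'<\delta(w)$, then for all $w'$ near $w$ we have
$$K(w',r)\subset K(w,r')\subset G(w').$$
So $\delta$ is lower semicontinuous.

Let $A(w)$ be the convex hull of $\{\gamma(s):s\ge0,\ |s-\tau(w)|<\delta(w)\}$. A point $x\in A(w)$ is a convex combination of finitely many points $\gamma(s_j)$ with $|s_j-\tau(w)|<\delta(w)$. It therefore lies in $K(w,r)$ for some $r<\delta(w)$, and so in $G(w)$. These finitely many strict inequalities persist for $w'$ near $w$, so $x\in A(w')$ for all such $w'$. q. e. d.

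Proof of Theorem 2. Let $y_1,y_2,\dots$ have convex hull $Y$ in case (i), and be dense in $Y$ in case (ii). Let $H_n$ be the convex hull of $y_1,\dots,y_n$. For every polytope $H\subset Y$ and every $\varepsilon>0$ there is $n$ such that
$$\operatorname{Max}_{y\in H}f(x,y)\le\operatorname{Max}_{y\in H_n}f(x,y)+\varepsilon\qquad\text{for all }x\in X.$$
In case (i), $H$ lies in some $H_n$. In case (ii), cover $H$ by finitely many nonempty open sets on which every $y\to f(x,y)$ has oscillation at most $\varepsilon$, and choose some $y_j$ in each. Theorem 1 now gives $R(f)\le\operatorname{Sup}\operatorname{Inf}g$ for every majorant $g$.

Conversely, let $\mu>R(f)$ be real, and choose a ray $\gamma$ such that
$$\limsup_{t\to\infty}\operatorname{Max}_{y\in H}f(\gamma(t),y)<\mu\qquad\text{for every polytope }H\subset Y.$$
In case (ii) we give $Y$ its metric topology. In both cases $Y$ is paracompact, and $y\to\operatorname{Max}_{x\in P}f(x,y)$ is continuous for every polytope $P\subset X$.

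The sets
$$E_n=\{y:f(\gamma(s),y)<\mu\text{ for all }s\ge n\}$$
increase and cover $Y$. Their interiors $W_n$ also cover $Y$. In case (ii) this follows from equicontinuity, since the upper limit above is strictly less than $\mu$. In case (i), $E_n$ is itself open: on a given polytope the defining inequality holds everywhere for all large $s$, and the remaining $s$ range over a compact interval.

Choose $\tau$ as in (7). Then $\gamma(\tau(y))$ belongs to $G(y)=\{x:f(x,y)<\mu\}$, and Lemma 2 gives sets $A(y)$. Define
$$g(x,y)=\mu\ \text{ if }x\in A(y),\qquad g(x,y)=\max\{\mu,\operatorname{Sup}_{X\times Y}f\}\ \text{ otherwise}.$$
The three properties of the sets $A(y)$ give (3), (4) and (5). Moreover $\operatorname{Sup}\operatorname{Inf}g=\mu$, and $g$ is bounded if $f$ is bounded above. q. e. d.

REMARKS. (1) Theorem 1 contains Liu's theorem. It shows that the sets $\{x:f(x,y)\le\mu\}$, $y\in Y$, have the finite intersection property, and under Liu's hypotheses they are compact.

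(2) Some countability is needed in Theorem 2. Write $\Delta(I)$ for the set of finitely supported probability vectors on $I$. Let $X=Y=\Delta(\omega_1)$, and let $f=g$ be the biaffine extension of the matrix whose $(\alpha,\beta)$ entry is $1$ for $\alpha<\beta$ and $0$ otherwise. Then $\operatorname{Sup}\operatorname{Inf}g=0$. A ray involves only countably many ordinals, so $R(f)=1$.

(3) When $f=g$, the sets $\Gamma_H=\{x:f(x,y)\le\mu\text{ for all }y\in H\}$ are convex. Thus nonempty connected sets, decreasing as $H$ increases, can be chosen for all polytopes $H$ at once. For two functions this can fail, so the restriction to sequences in Theorem 1 is essential.

To see this, let $I$ be uncountable, $Y=\Delta(I)$ and $X=\Delta(I\times\mathbb N)$. Let $M\subset X$ be the complex whose simplices are spanned by the graphs of finite partial injections from $I$ to $\mathbb N$. For finite $F\subset I$, the subcomplex $M_F=M\cap\Delta(F\times\mathbb N)$ is an increasing union of chessboard complexes, and is $(|F|-2)$-connected by [2]. Induction on $|F|$ and relative simplicial approximation [20] give a subdivision of $Y$ and a simplicial mapping $S:Y\to M$ with $S(\Delta(F))\subset M_F$ for all $F$.

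Let $g(x,y)=0$ if $x$ lies in the image of the smallest simplex of the subdivision containing $y$, and $g(x,y)=1$ otherwise. Let $Z_i$ be the closed set of those $x\in M$ in which no row has greater weight than row $i$. Let $f(x,y)=0$ if $x\in Z_i$ for some $i$ in the support of $y$, and $f(x,y)=1$ otherwise. Then (1)–(5) hold and $\operatorname{Sup}\operatorname{Inf}g=0$.

Suppose that there were nonempty connected sets $\Gamma_H$, decreasing in $H$, with $f\le\frac12$ on $\Gamma_H\times H$. Then $\Gamma_{\{i\}}\subset Z_i$. On $Z_i$, row $i$ occupies exactly one column, and this column is locally constant. So it has a constant value $c(i)$ on $\Gamma_{\{i\}}$. For $i\ne j$, any point of $\Gamma_{\Delta(\{i,j\})}$ shows that $c(i)\ne c(j)$. Thus $c$ injects $I$ into $\mathbb N$, which is impossible.

**4.** We next prove Theorem 3. Recall that the topology of a topological vector space $E$ is generated by its continuous $F$-seminorms. These are the continuous subadditive functions $p\ge0$ with $p(0)=0$ and $p(\lambda x)\le p(x)$ for $|\lambda|\le1$. Each makes $E/p^{-1}(0)$ a metric linear space.

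The following lemma is a polygonal form of a theorem of Dobrowolski and Marciszewski [5], due in the locally convex case to Klee [13]. We include a proof.

LEMMA 3. *Let $C$ be a noncompact convex set in a metric linear space with $F$-norm $p$. Then some ray in $C$ has no cluster point in $C$.*

Proof. If $C$ is not complete, join the successive terms of a Cauchy sequence with no limit in $C$. So let $C$ be complete, hence not totally bounded, and assume $0\in C$. We may also assume that $C$ contains no half-line $\{\lambda b:\lambda\ge0\}$ with $b\ne0$, since a half-line has no cluster point.

Choose $c>0$ and $a_k\in\frac12C$ with $p(a_k-a_l)\ge3c$ for $k\ne l$. After discarding at most one term, $p(a_k)\ge c$. Choose $s_k\in(0,1]$ such that $b_k=s_ka_k$ has $p(b_k)=c/2$.

The sequence $\{b_k\}$ has no convergent subsequence. Indeed, suppose that $b_k\to b$ and $s_k\to s$ along a subsequence, so that $b\ne0$. If $s>0$, then $a_k\to b/s$, which is impossible. If $s=0$, then $\lambda b=\lim\lambda s_ka_k\in C$ for all $\lambda\ge0$, which we have excluded. By completeness we may therefore assume that $p(b_k-b_l)\ge3d>0$ for $k\ne l$.

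Only finitely many $a_k$ lie within distance $c$ of a given compact set, and only finitely many $b_k$ within distance $d$. Passing to a further subsequence, we arrange that
$$\operatorname{dist}(a_{n+1},K_n)\ge c,\quad\operatorname{dist}(b_{n+1},K_n)\ge d,\quad\text{where }K_n=\Big\{\sum_{i\le n}\lambda_ia_i:|\lambda_i|\le1\Big\}.$$
Let $L_n\subset C$ be the broken line from $a_n$ through $a_n+a_{n+1}$ to $a_{n+1}$. If $q\in L_m$ with $m\le n-2$, then $q\in K_{n-1}$. For $0\le s\le1$ we obtain
$$\begin{aligned}
p(sa_n+a_{n+1}-q)&\ge c,\\
p(a_n+sa_{n+1}-q)&\ge p(a_n-q)-p(b_{n+1})\ge c/2&&\text{if }s\le s_{n+1},\\
p(a_n+sa_{n+1}-q)&\ge p\big(b_{n+1}-\tfrac{s_{n+1}}{s}(q-a_n)\big)\ge d&&\text{if }s\ge s_{n+1}.
\end{aligned}$$
So the ray running through $L_1,L_2,\dots$ has no cluster point. q. e. d.

Proof of Theorem 3. Statement (a) implies (b) and (d) by [14], and (c) by [9]. Suppose that $X$ is not compact, and let $E$ be the ambient space. We show that (b), (c) and (d) all fail.

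*Case 1. The image of $X$ in $E/p^{-1}(0)$ is noncompact for some $p$.* Lifting the vertices of the ray of Lemma 3, we obtain a ray $\gamma$ in $X$ such that, for each $x\in X$,
$$d(x,t)=\operatorname{Inf}_{s\ge t}\,p(x-\gamma(s))$$
is positive for large $t$. So (d) fails.

On $X\times[0,\infty)$ the function $f(x,t)=\min\{1,t\,d(x,t)\}$ is continuous and nondecreasing in $t$. We have $\operatorname{Inf}\operatorname{Sup}f=1$, while $\gamma$ shows that $R(f)=0$. By Theorem 2, (b) fails.

Now apply (7), in the metric quotient, to the sets $\{x:d(x,n)>0\}$. This gives a continuous $\tau$ on $X$ with $\gamma(\tau(x))\ne x$ for all $x$. Apply Lemma 2 with $W=X$ in its given topology and $G(x)=X\setminus\{x\}$. Let $\varphi(x,y)=1$ if $y\in A(x)$, and $\varphi(x,y)=0$ otherwise. This function violates (c).

*Case 2. The image of $X$ in $E/p^{-1}(0)$ is compact for every $p$.* Take an ultrafilter on $X$ with no limit in $X$, and let $C_p$ be the set of its limits in $X$ with respect to $p$. This set is nonempty, and is the intersection of $X$ with a coset of $p^{-1}(0)$. It is therefore convex and closed in $X$. Since $C_{p+q}=C_p\cap C_q$, these sets have the finite intersection property. They have no common point.

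Choose a subfamily with empty intersection and of least cardinality $\kappa$, which is necessarily infinite, and index it by the ordinals $\xi<\kappa$. Let $F_\xi$ be the intersection of its members of index at most $\xi$. The sets $F_\xi$ are closed, convex and decreasing, and have empty intersection. They are nonempty by the minimality of $\kappa$. Let $\rho(x)$ be the least $\xi$ with $x\notin F_\xi$.

On $X\times\Delta(\kappa)$ put
$$f(x,y)=g(x,y)=\sum_{\xi:\,x\notin F_\xi}y_\xi .$$
This function is affine in $y$. It is lower semicontinuous and quasi-convex in $x$, since each nonempty sublevel set is $X$ or one of the $F_\xi$. Since $\operatorname{Inf}\operatorname{Sup}f=1$ and $\operatorname{Sup}\operatorname{Inf}f=0$, both (b) and (d) fail.

Finally let $\varphi(x,y)=1$ if $\rho(x)<\rho(y)$, and $\varphi(x,y)=0$ otherwise. The set $\{y:\varphi(x,y)=1\}=F_{\rho(x)}$ is nonempty and convex. The set $\{x:\varphi(x,y)=1\}=\bigcup_{\xi<\rho(y)}(X\setminus F_\xi)$ is open. As $\varphi(x,x)=0$, (c) fails. q. e. d.

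**5.** We conclude with three applications.

I. *Coercivity.* The customary substitute for compactness of $X$ is compactness of a level set, as in [3] and [10]. When $X$ is paracompact, for instance metrizable, it is enough that each component of the level set be compact. No countability of $Y$ is needed here.

THEOREM 5. *Let $X$ be a paracompact convex subset of a real Hausdorff topological vector space. Let $f$ satisfy* (2) *and be lower semicontinuous on $X$ in $x$. Suppose that for each real $\mu<\operatorname{Inf}\operatorname{Sup}f$ there is a polytope $H\subset Y$ such that every component of $\{x:\operatorname{Sup}_{y\in H}f(x,y)\le\mu\}$ is compact. Then* (L) *holds for every majorant $g$.*

Proof. Suppose that $\operatorname{Sup}\operatorname{Inf}g<\lambda<\mu<\operatorname{Inf}\operatorname{Sup}f$, and take $H$ for this $\mu$. There are a locally finite open covering $\{V_i\}$ of $X$ and points $y_i\in Y$ such that $f(x,y_i)>\mu$ for $x\in V_i$.

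Starting from $H_1=H$, we define increasing sequences of polytopes $H_n\subset Y$ and $K_n\subset X$. By (5) and the compactness of $H_n$, we can choose $K_n$ with $\operatorname{Inf}_{x\in K_n}g(x,y)<\lambda$ for all $y\in H_n$. We then choose $H_{n+1}$ to contain $y_i$ for each of the finitely many $V_i$ meeting $K_n$.

Apply Theorem 1 on $\bigcup K_n\times\bigcup H_n$. The set $\Gamma_1$ lies in a compact component of the given level set, so the closures of the $\Gamma_n$ have a common point. Some $V_i$ contains this point, and hence meets every $\Gamma_n$. In particular it meets some $K_m$, so that $y_i\in H_{m+1}$. At a point $x\in V_i\cap\Gamma_{m+1}$ we have both $f(x,y_i)>\mu$ and $f(x,y_i)\le\mu$, a contradiction. q. e. d.

II. *Approximate equilibria.* Consider a two-person game in which one player chooses $y\in Y=\Delta(J)$, with $J$ countable, and the opponent chooses $x\in X=\Delta(I)$. Let the player's payoff $u$ be the biaffine extension of a bounded matrix, and let $v$ be the opponent's payoff. The regrets are
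$$r(x,y)=\operatorname{Sup}_{y'}u(x,y')-u(x,y),\qquad s(x,y)=\operatorname{Sup}_{x'}v(x',y)-v(x,y).$$
An *$\varepsilon$-equilibrium* is a pair at which both regrets are at most $\varepsilon$. Call $v$ *admissible* if it is quasi-concave in $x$, and each $y\to s(x,y)$ is finite and continuous on polytopes. Every bounded matrix gives an admissible $v$. Put
$$\varepsilon(u)=\operatorname{Sup}_\gamma\ \operatorname{Inf}_{j\in J}\ \liminf_{t\to\infty}r(\gamma(t),j),$$
where $\gamma$ runs over the rays in $X$.

THEOREM 6. *If $\varepsilon>\varepsilon(u)$, the game has an $\varepsilon$-equilibrium for every admissible $v$. If $0<\varepsilon<\varepsilon(u)$, there is an admissible $v$, concave in $x$ but not necessarily biaffine, for which it has none.*

Proof. The function $f=-r$ is affine in $y$ and Lipschitz for the $\ell^1$ norms. Every polytope of $Y$ lies in the convex hull of finitely many pure strategies, so $R(f)=-\varepsilon(u)\le0$.

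Let $\varepsilon>\varepsilon(u)$, and suppose that there is no $\varepsilon$-equilibrium. Put $g=-\varepsilon$ where $s<\varepsilon$, and $g=0$ elsewhere. Then $g$ is a majorant of $f$ with $\operatorname{Sup}\operatorname{Inf}g=-\varepsilon<R(f)$, contrary to Theorem 2.

Now let $0<\varepsilon<\varepsilon'<\varepsilon(u)$. Theorem 2 gives a majorant with $\operatorname{Sup}\operatorname{Inf}g<-\varepsilon'$. By (6), there is a continuous $S:Y\to X$ with $r(S(y),y)>\varepsilon'$ for all $y$. Put $v(x,y)=-c\|x-S(y)\|_1$ with $c>0$. If $s(x,y)\le\varepsilon$, then $\|x-S(y)\|_1\le\varepsilon/c$. For large $c$ this forces $r(x,y)>\varepsilon$. q. e. d.

For example, let the opponent name a positive integer. The player may either guess it, receiving $1$ if right and $0$ if wrong, or take a sure payment $a\in[0,1)$. Then
$$\varepsilon(u)=(\tfrac12-a)^+ .$$
The ray through $1,2,3,\dots$ attains this value. On a ray of greater value, the largest coordinate would eventually exceed both $a$ and $\frac12$. Its index would then be constant, and guessing that index would have regret $0$, a contradiction.

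So for $\frac12\le a<1$ there are $\varepsilon$-equilibria for all $\varepsilon>0$, whatever the bounded matrix of the opponent. Yet for each finite set of the player's strategies there is a move of the opponent against which all of them have regret at least $1-a$. The classical reduction to a finite game (see [19]) is thus not available.

III. *Fixed points.* Liu deduced Fan's fixed point theorem [7] from (L). Theorem 4 gives a form of it in which neither space need be compact.

THEOREM 7. *Let $C$ be a nonempty convex subset of a real Hausdorff locally convex space, $Z$ a paracompact Hausdorff space, and $h:C\to Z$ a continuous mapping. Let $T$ be an upper semicontinuous mapping from $Z$ to the nonempty compact convex subsets of $C$. If $h\circ\gamma$ has a cluster point in $Z$ for every ray $\gamma$ in $C$, then $y\in T(h(y))$ for some $y\in C$.*

Proof. Suppose not. Then each $z\in Z$ lies outside the compact set $h(T(z))$. By Hausdorff separation, local convexity and upper semicontinuity, there are an open neighborhood $U_z$ of $z$ and a convex neighborhood $W_z$ of $T(z)$ in $C$ such that
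$$T(U_z)\subset W_z,\qquad U_z\cap h(W_z)=\emptyset .$$
By paracompactness, choose a locally finite covering $\{V_i\}$ of $Z$ by nonempty open sets, such that all the $V_i$ containing any given point lie in a single $U_z$. Choose also a closed covering $\{F_i\}$ with $F_i\subset V_i$, and points $y_i\in T(V_i)$.

Define nonempty finite sets of indices $I_1\subset I_2\subset\cdots$ as follows. Let $H_n$ be the convex hull of $\{y_i:i\in I_n\}$, and let $I_{n+1}$ contain every $i$ for which $V_i$ meets $h(H_n)$. For $y\in Y=\bigcup H_n$, let $D(y)\subset Y$ be the convex hull of $\{y_i:h(y)\in V_i\}$.

For some $z$ we have $h(y)\in U_z$ and $D(y)\subset W_z$, so $y\notin D(y)$. Also $D(y')\supset D(y)$ for $y'$ near $y$. Theorem 4 therefore gives decreasing nonempty connected sets $C_n$ with $h(C_n)\cap V_i=\emptyset$ for $i\in I_n$. By Lemma 1 there is a ray $\gamma$ in $Y$ with $h(\gamma(t))\notin F_i$ for $i\in I_n$ and $t\ge n$.

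If $i$ belongs to no $I_n$, then $F_i$ misses $h(Y)$. Thus $h(\gamma(t))$ eventually stays outside each member of the locally finite covering $\{F_i\}$. It has no cluster point, contrary to hypothesis. q. e. d.

Fan's theorem is the case in which $Z=C$ is compact and $h$ is the identity.
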